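# Residual Bootstrap for Autoregressions with Bounded Spectral Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the residual (autoregressive sieve) bootstrap, with a data-dependent order, for the empirical autocovariances of a stationary process with i.i.d. innovations. We prove consistency in Mallows' metric whenever the innovations have four moments and the spectral density is bounded. No summability, continuity or positive lower bound is required. The main tool is an exact identity for the error of an autoregressive approximation to a spectral density. Boundedness cannot be weakened to exponential integrability. For square integrable densities we give a necessary and sufficient condition for consistency, and a damped version of the bootstrap which needs no such condition.

## 1. Introduction

Our starting point is a real-valued, strictly stationary process

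$$X_t=\sum_{\nu=0}^\infty\alpha_\nu\varepsilon_{t-\nu},\qquad \alpha_0=1,\quad \sum_\nu\alpha_\nu^2<\infty ,\tag{1.1}$$

subject to two assumptions.

**(A1)** The $\varepsilon_t$ are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$ and $E\varepsilon_t^4<\infty$.

**(A2)** $\varepsilon_t$ lies in the closed linear span of $X_t,X_{t-1},\dots$

Thus $X_t-\varepsilon_t$ is a mean square limit of finite linear combinations of past values, and $X$ is an autoregression of infinite order in the weakest sense. Every centered, purely nondeterministic Gaussian process qualifies. So does every causal ARMA process with noise as in (A1) whose moving average polynomial has no zero in the *open* unit disc.

We write $z=e^{i\lambda}$. The symbol $\int$ denotes the average over $\lambda\in[-\pi,\pi]$, and $\|\cdot\|_q$ the corresponding norm. With $\alpha(z)=\sum\alpha_\nu z^\nu$, the spectral density $f=\sigma^2|\alpha|^2$ has the autocovariances $\gamma(h)$ as its Fourier coefficients. We want to approximate the distribution of

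$$\hat\gamma_T(h)=\frac1T\sum_{t=1}^{T-|h|}X_tX_{t+|h|}$$

by fitting an autoregression and resampling its residuals.

Kreiss (1997, Theorem 3.1) proved that this bootstrap is consistent in Mallows' metric. He assumes eight moments, absolutely summable autoregressive coefficients whose power series has no zero in the closed disc, and orders $o(T^{2/7}/\log T)$. Bühlmann (1997) treats smooth functions of means under weighted summability.

Kreiss, Paparoditis and Politis (2011) extend the theory to nonlinear processes with $f>0$ and $\sum|h\gamma(h)|<\infty$, for orders $o((T/\log T)^{1/4})$. They also show that the bootstrap can fail for autocovariances when (A2) is dropped. Poskitt (2008) and Poskitt, Grose and Martin (2015) study fractionally integrated and non-invertible models. The latter paper takes $\alpha(z)=(1-z)^{-d}\kappa(z)$ with $|d|<1/2$ and a smooth, zero-free $\kappa$, and uses polylogarithmic orders.

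The central limit theorem for $\hat\gamma_T$ itself needs only $f\in L^2$ (Hannan 1976). The obstacle for the bootstrap is that its variance contains the integral of the *square* of the fitted spectral density. This density is the reciprocal of a trigonometric polynomial, and roots near the unit circle can make the integral large. The usual remedy is the inequality of Baxter (1962), which requires regularity of $f$. Even when $f$ and $1/f$ are bounded, the prediction polynomials can be unbounded (Denisov 2016). The $L^q$ bounds of Alexis, Aptekarev and Denisov (2019) require a Muckenhoupt weight and hold in general only for $q$ near 2.

We show that the integral can be controlled without locating the roots. This gives consistency for every bounded $f$ under four moments. The density may be discontinuous everywhere and may have infinitely many zeros. If it is also bounded away from zero, Yule–Walker fits of order $o(T^{2/3})$ are admissible. The theorem of Kreiss (1997) is a special case.

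The key identity, Lemma 5.1, appears to be new. Its proof is a weighted form of the device of M. Riesz (1928) of integrating powers of an analytic function. The couplings in Mallows' metric follow Bickel and Freedman (1981) and Kreiss (1997).

Section 2 defines the procedure. Section 3 contains the main theorem, and Section 4 treats unbounded densities. The proofs are collected in Section 5.

## 2. The Bootstrap Procedure

All polynomials and power series in $z$ have real coefficients, and $B$ is the backshift operator.

Let $w$ be real, even and integrable, and suppose that its Fourier coefficients of orders $|h|\le p$ form a positive definite Toeplitz matrix. We do not require $w\ge0$. Let $A$ minimize $\int w|A|^2$ among polynomials of degree at most $p$ with $A(0)=1$, and let $s$ be the minimum. We call $w_p=s/|A|^2$ the *approximant of order $p$*.

The following facts are classical and depend only on the Toeplitz matrix (Simon 2005, Sections 1.5 and 1.7).

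- $A$ has no zero in $|z|\le1$.
- $w_p$ and $w$ have the same Fourier coefficients for $|h|\le p$.
- No other reciprocal of a positive trigonometric polynomial of degree at most $p$ has these coefficients.

For $w=f$ we write $A_p,\sigma_p^2,f_p$, and $\phi_k$ for the partial autocorrelations. By (A2), $\sigma_p^2\downarrow\sigma^2$. The Durbin–Levinson recursion gives, on the unit circle,

$$\prod_{k\le p}(1-|\phi_k|)\le|A_p|\le\prod_{k\le p}(1+|\phi_k|),\qquad \sigma_p^2=\gamma(0)\prod_{k\le p}(1-\phi_k^2).\tag{2.1}$$

Put $\|Q\|_f^2=\int f|Q|^2$. By orthogonality,

$$\|A_p-A_q\|_f^2=|\sigma_p^2-\sigma_q^2|,\qquad \sigma^2\|\alpha A-1\|_2^2=\|A\|_f^2-\sigma^2\quad\text{if }A(0)=1.\tag{2.2}$$

We observe $X_{1-N},\dots,X_T$, where $N=N(T)$ is deterministic. The fitted order $P$ is any function of the data which satisfies

**(A3)** $1\le P\le N$, and $P\to\infty$ in probability.

The fitted polynomial $\hat A(z)=1-\sum_{\nu=1}^P\hat a_\nu z^\nu$ is obtained in one of two ways. The *Yule–Walker* fit is the minimizer associated with the Toeplitz matrix of $\hat\gamma_T$. The *least squares* fit minimizes $\sum_{t=1}^T(A(B)X_t)^2$. If the minimizer is not unique or has a zero in $|z|\le1$, we set $\hat A=1$. The proofs show that this happens with probability tending to zero.

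Let $\hat F_T$ be the empirical law of the residuals $\hat A(B)X_t$, $1\le t\le T$, after subtraction of their mean. Given the data, $X^*$ is the stationary solution of

$$\hat A(B)X_t^*=\varepsilon_t^*,\qquad \varepsilon_t^*\ \text{i.i.d. with law }\hat F_T.\tag{2.3}$$

Its theoretical and empirical autocovariances are $\gamma^*$ and $\hat\gamma_T^*$.

As in Poskitt (2007), the admissible orders involve the smallest eigenvalue of the covariance matrix. Put

$$m_N=\min_{\deg Q\le N,\ \|Q\|_2=1}\|Q\|_f^2,\qquad M_N=\max_{0\le p\le N}\|f_p\|_\infty ,$$

so that $0<m_N\le\gamma(0)\le M_N$. We use either of two growth conditions.

**(G1)** The fit is Yule–Walker, and $N^2(N+\sqrt T)=o(T^2m_N^5)$.

**(G2)** The fit is Yule–Walker or least squares, and $N^3M_N=o(Tm_N^3)$.

**Remark.** These conditions restrict the order and exclude no process.

(i) *Both always hold for $N=O(\log^2T)$.* By (2.1), $\sum\phi_k^2<\infty$, and so $\sum_{k\le N}|\phi_k|=o(\sqrt N)$. Since $m_N\ge\min f_N$, (2.1) bounds $1/m_N$ and $M_N$ by $e^{o(\sqrt N)}=T^{o(1)}$.

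(ii) If $f$ is bounded away from zero, the bound in (G1) means $N=o(T^{2/3})$.

(iii) If $f^{-a}$ is integrable for some $a>0$, then $m_N\ge cN^{-1/a}$, and (G1) admits a power of $T$. Indeed, for small $c$ the set $\{f\le2cN^{-1/a}\}$ has normalized measure at most $1/(2N+2)$, while $|Q|^2\le(N+1)\|Q\|_2^2$.

(iv) Under the assumptions of Kreiss (1997), $f$ is continuous and positive, and Baxter's inequality gives $A_p\to1/\alpha$ uniformly. Then (G2) means $N=o(T^{1/3})$, which includes his range.

We do not claim that these ranges of orders are optimal.

## 3. Asymptotics for Bounded Spectral Densities

For two laws, $d_r$ is the infimum of $(E|Y-Y'|^r)^{1/r}$ over all couplings. Convergence in $d_r$ means weak convergence together with convergence of the absolute moment of order $r$ (Bickel and Freedman 1981, Lemma 8.3).

The first ingredient is deterministic. It bounds the spectral error of an autoregressive approximation by its excess prediction error.

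**Proposition 3.1** *If $f$ is bounded and (A2) holds, then for every $p\ge0$*

$$\|f_p-f\|_2^2\le6\|f\|_\infty^2\Big(1-\frac{\sigma^2}{\sigma_p^2}\Big).$$

*In particular, $f_p\to f$ in $L^2$.*

The second ingredient concerns the residuals.

**Proposition 3.2** *Assume (A1)–(A3). Suppose that $f$ is bounded and (G1) holds, or that $f\in L^2$ and (G2) holds. Then $d_4(\hat F_T,F)=o_P(1)$.*

Fix $K\ge0$. Let $\mathcal L_T$ be the law of $\sqrt T(\hat\gamma_T(h)-\gamma(h))_{h=0}^K$, and let $\mathcal L_T^*$ be the conditional law of $\sqrt T(\hat\gamma_T^*(h)-\gamma^*(h))_{h=0}^K$. Define the matrix $V$ by

$$V_{ij}=\Big(\frac{E\varepsilon_1^4}{\sigma^4}-3\Big)\gamma(i)\gamma(j)+2\int f^2\cos(i\lambda)\cos(j\lambda),\qquad 0\le i,j\le K.\tag{3.1}$$

Our main result is the following.

**Theorem 3.1** *Assume (A1)–(A3) and one of (G1), (G2). If $f$ is bounded, then*

$$d_2(\mathcal L_T^*,\mathcal L_T)=o_P(1)\qquad\text{and}\qquad d_2\big(\mathcal L_T^*,\mathcal N(0,V)\big)=o_P(1).\tag{3.2}$$

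The proof also gives $\gamma^*(h)\to\gamma(h)$ in probability. The delta method therefore yields

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\Psi$ be continuously differentiable near $\gamma=(\gamma(0),\dots,\gamma(K))$. Then the conditional law of $\sqrt T(\Psi(\hat\gamma_T^*)-\Psi(\gamma^*))$ converges weakly, in probability, to the normal limit of $\sqrt T(\Psi(\hat\gamma_T)-\Psi(\gamma))$.*

This covers autocorrelations, partial autocorrelations and Yule–Walker estimators of a fixed order.

**Remark.** The moment condition is necessary. If $E\varepsilon_1^4=\infty$, then $EX_1^4=\infty$ by Jensen's inequality. Hence $\hat\gamma_T(0)\ge X_1^2/T$ has no second moment, and $d_2(\mathcal L_T^*,\mathcal L_T)=\infty$.

## 4. Asymptotics for Unbounded Spectral Densities

The matrix $V$ is finite exactly when $f\in L^2$. Within this class, the convergence obtained in Proposition 3.1 characterizes consistency.

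**Theorem 4.1** *Assume (A1), (A2) and $f\in L^2$.*

*(a) If $f_p\to f$ in $L^2$, then (3.2) holds for every order satisfying (A3) and (G2).*

*(b) Otherwise $c:=\limsup_p\|f_p\|_2\in(\|f\|_2,\infty]$, and there is a deterministic order $P=N\to\infty$ with $N=O(\log T)$ for which (3.2) fails for both fits. More precisely, the lag zero marginal of $\mathcal L_T^*$ is at $d_2$-distance $o_P(1)$ from $\mathcal N(0,v_T)$, where*

$$v_T\to V_{00}+2\big(c^2-\|f\|_2^2\big).$$

Proposition 3.1 is useful for unbounded densities too, because it can be applied to the approximants themselves.

**Corollary 4.1** *Assume (A1)–(A3) and (G2). Suppose that $\|f_p\|_\infty=O(p^a)$ and $\sigma_p^2-\sigma^2=O(p^{-b})$ with $b>2a\ge0$. Then $f\in L^2$ and (3.2) holds. Such exponents exist whenever*

$$\limsup_k\,k|\phi_k|<1/4 .$$

*In particular, (3.2) holds for causal, invertible fractional ARIMA processes with $0<d<1/4$ and $N=O(T^{2/7})$.*

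The constant $1/4$ is sharp: for $d=1/4$ one has $k|\phi_k|\to1/4$ and $f\notin L^2$.

One might expect $f\in L^2$, or at least $f\in L^q$ for all finite $q$, to suffice in general. This is false.

**Theorem 4.2** *There is a Gaussian process satisfying (A1) and (A2) with*

$$\int e^{f}<\infty\qquad\text{and}\qquad\limsup_p\|f_p\|_2=\infty .$$

*For this process and the order of Theorem 4.1(b), the bootstrap variance at lag zero tends to infinity in probability, although $\mathcal L_T\to\mathcal N(0,V)$.*

A small modification removes the difficulty. Keep $\hat F_T$, but in (2.3) replace $\hat a_\nu$ by $(P/(P+1))^\nu\hat a_\nu$. Damping of this kind is known in speech coding as bandwidth expansion.

**Theorem 4.3** *Assume (A1)–(A3) and (G2). The damped bootstrap satisfies (3.2) for every $f\in L^2$.*

## 5. Auxiliary Results and Proofs

Constants $C$ do not depend on $T$, $N$ or $p$. We write $[u]_+$ for the part of the Fourier series of $u$ with strictly positive frequencies. Convolution on the circle is denoted by $*$, and $\Phi_n=\sum_{|h|<n}(1-|h|/n)z^h$ is the Fejér kernel.

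**Lemma 5.1** *Let $w$, $A$ and $s$ be as in Section 2, with $w$ bounded, and put $g=w_p$. Then*

$$\int(w-g)^2\Big(1+\frac{2w}{g}\Big)=\frac6s\int w\,\big|[wA]_+\big|^2.\tag{5.1}$$

**Proof:** Put $u=w-g$ and $U=2[u]_+$. The Fourier coefficients of $u$ vanish for $|h|\le p$. Hence $u=\operatorname{Re}U$, and $U$ has only frequencies greater than $p$. By the theorem of M. Riesz, $U$ belongs to the Hardy space $H^3$.

Since $1/g$ is a trigonometric polynomial of degree at most $p$, we have

$$\int U^2=0,\qquad\int U^3/g=0 .$$

Now $\operatorname{Re}U^2=2u^2-|U|^2$ and $\operatorname{Re}U^3=4u^3-3u|U|^2$. Therefore

$$\int|U|^2=2\int u^2,\qquad 4\int u^2\,\frac ug=3\int|U|^2\,\frac ug .$$

Insert $u/g=w/g-1$ into the second equation and use the first. This gives

$$2\int u^2+4\int u^2\,\frac wg=3\int\frac{w|U|^2}{g}=\frac3s\int w|UA|^2 .$$

It remains to identify $UA$. In $2uA=UA+\bar UA$, the first term has only positive frequencies and the second only negative ones. Thus $UA=2[uA]_+$. Finally, $gA=s/\bar A$ has no positive frequencies, so $UA=2[wA]_+$. ∎

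**Proof of Proposition 3.1:** For any polynomial $A$ with $A(0)=1$, write

$$fA=\sigma^2\bar\alpha+\sigma^2\bar\alpha(\alpha A-1).$$

Since $[\bar\alpha]_+=0$, (2.2) gives

$$\|[fA]_+\|_2^2\le\|f\|_\infty\big(\|A\|_f^2-\sigma^2\big).\tag{5.2}$$

Apply (5.1) with $w=f\ge0$, and then (5.2) with $A=A_p$. ∎

The next two lemmas reduce (3.2) to convergence of the filter and of the innovation law.

**Lemma 5.2** *Let $(\xi_t,\xi_t')$ be i.i.d. centered pairs with $\mu=(E\xi_0^4\,E\xi_0'^4)^{1/2}<\infty$. Let $\beta,\beta'\in H^4$, $Y=\beta(B)\xi$ and $Y'=\beta'(B)\xi'$. For every integer $h$ and every set $J$ of $n$ integers,*

$$\operatorname{Var}\sum_{t\in J}Y_tY'_{t+h}\le5n\mu\|\beta\|_4^2\|\beta'\|_4^2 .$$

**Proof:** With $b_j=\beta_j\beta'_{j+h}$, the covariance of $Y_0Y_h'$ and $Y_kY'_{k+h}$ equals

$$E(Y_0Y_k)E(Y_0'Y_k')+E(Y_0Y'_{k+h})E(Y_h'Y_k)+\kappa\sum_jb_jb_{j+k}.$$

Here $\kappa=E\xi_0^2\xi_0'^2-E\xi_0^2E\xi_0'^2-2(E\xi_0\xi_0')^2$, so $|\kappa|\le3\mu$. Sum the absolute values over $k$. By Cauchy–Schwarz and Parseval, each of the first two terms contributes at most $\mu\|\beta\|_4^2\|\beta'\|_4^2$. The third contributes at most $3\mu(\sum|b_j|)^2\le3\mu\|\beta\|_2^2\|\beta'\|_2^2$. ∎

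Let $\mathcal L_T(\beta,G)$ and $V(\beta,G)$ denote $\mathcal L_T$ and $V$ for the process with filter $\beta\in H^4$ and centered i.i.d. noise of law $G$ with four moments.

**Lemma 5.3** *For $T>K$,*

$$d_2\big(\mathcal L_T(\beta,G),\mathcal L_T(\beta',G')\big)\le C\big(\|\beta-\beta'\|_4+d_4(G,G')\big).$$

*Here $C$ depends only on $K$ and on a bound for $\|\beta\|_4$, $\|\beta'\|_4$ and the two fourth moments. Moreover, $\mathcal L_T(\beta,G)\to\mathcal N(0,V(\beta,G))$ in $d_2$.*

**Proof:** Take i.i.d. copies $(\xi_t,\xi_t')$ of an optimal $d_4$-coupling, and define $Y,Y'$ as above. Then

$$Y_tY_{t+h}-Y_t'Y'_{t+h}=(Y_t-Y_t')Y_{t+h}+Y_t'(Y_{t+h}-Y'_{t+h}),$$

$$Y-Y'=(\beta-\beta')(B)\xi+\beta'(B)(\xi-\xi').$$

Lemma 5.2, applied to the four resulting terms, bounds the standard deviation of the difference of the two statistics as asserted. At lag $h$, the mean of this difference has modulus $hT^{-1/2}|EY_0Y_h-EY_0'Y_h'|$ and obeys the same bound.

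For a polynomial $\beta$, the last assertion is the central limit theorem for finitely dependent sequences, together with convergence of second moments (Brockwell and Davis 1991, Section 7.3). The Fejér means of a general $\beta$ converge in $L^4$, and $V(\cdot,G)$ is continuous in this norm. The first assertion therefore transfers the limit to $\beta$. ∎

We have $\mathcal L_T=\mathcal L_T(\alpha,F)$ and $\mathcal L_T^*=\mathcal L_T(1/\hat A,\hat F_T)$. Thus (3.2) will follow from Proposition 3.2 and

$$\|1/\hat A-\alpha\|_4=o_P(1).\tag{5.3}$$

**Lemma 5.4** *Let $f\in L^2$, and let $R_n$ be polynomials without zeros in $|z|\le1$ such that $R_n(0)=1$. If $\|R_n\|_f^2\to\sigma^2$, then $1/R_n\to\alpha$ in measure. If also $s_n\to\sigma^2$ and $\|s_n/|R_n|^2\|_2\to\|f\|_2$, then $1/R_n\to\alpha$ in $L^4$.*

**Proof:** By (2.2), $\alpha R_n\to1$ in $L^2$, which gives the first assertion. The additional assumptions give $\|1/R_n\|_4\to\|\alpha\|_4$. Convergence in measure and convergence of the norms imply convergence in norm. ∎

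By passing to almost surely convergent subsequences, Lemma 5.4 extends to random polynomials and convergence in probability.

Data-dependent orders are handled by a standard chaining bound (compare Móricz 1976).

**Lemma 5.5** *Let $Z$ map polynomials of degree at most $N$ linearly to random elements of a normed space, with $E\|Z(Q)\|^4\le c\|Q\|_f^4$. Then for $0\le q\le N$,*

$$E\max_{q\le p\le N}\|Z(A_p-A_q)\|^4\le Cc\,(\sigma_q^2-\sigma^2)^2 .$$

**Proof:** By (2.2) we may assume $D=\sigma_q^2-\sigma^2>0$. At level $j$, divide $[\sigma^2,\sigma_q^2]$ dyadically into $2^j$ intervals. Let $\pi_j(p)$ be the least index in $[q,N]$ whose prediction variance lies in the same interval as $\sigma_p^2$. Then $\pi_0(p)=q$, and $A_{\pi_j(p)}=A_p$ for large $j$.

As $p$ varies, $A_{\pi_j(p)}-A_{\pi_{j-1}(p)}$ takes at most $2^j$ values, each with squared $f$-norm at most $2^{1-j}D$. The $L^4$ norm of the maximum is therefore at most $\sum_{j\ge1}(2^jc\,4^{1-j}D^2)^{1/4}$. ∎

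We next describe the estimation error, first for use with (G1) and then with (G2).

**Lemma 5.6** *Let $f$ be bounded and $2N\le T$. There is a real, even, random trigonometric polynomial $\Delta$ whose coefficients for $|h|\le N$ are $\hat\gamma_T(h)-\gamma(h)$, and which satisfies*

$$\|\Delta\|_\infty=O_P\big(N^{3/4}T^{-1/2}\big),\qquad\max_{p\le N}\|\Delta A_p\|_2^2=O_P\Big(\frac N{Tm_N}\Big).$$

**Proof:** Let $v_h$ be the coefficients of $W=2\Phi_{2N}-\Phi_N$. They lie in $[0,1]$, equal one for $|h|\le N$, and vanish for $|h|\ge2N$. Also $\|W\|_1\le3$. Put

$$\Delta=\sum_hv_h\big(\hat\gamma_T(h)-\gamma(h)\big)z^h .$$

Its mean is

$$\Delta_0=-T^{-1}\sum_hv_h|h|\gamma(h)z^h=-(2N/T)\,W*(f-\Phi_{2N}*f),$$

so $\|\Delta_0\|_\infty\le CN/T$. Moreover, $\Delta-\Delta_0=\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_rc_{rr}(\lambda)(\varepsilon_r^2-\sigma^2),\qquad\Delta_2=2\sum_s\varepsilon_s\sum_{r<s}c_{rs}(\lambda)\varepsilon_r .$$

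Here $(c_{rs})=R^\top DR$, with

$$R=(\alpha_{t-r})_{1\le t\le T,\ r\in\mathbb Z},\qquad D=\big(T^{-1}v_{t-t'}\cos((t-t')\lambda)\big)_{1\le t,t'\le T},$$

and $\alpha_j=0$ for $j<0$. The operator norm of $R$ is at most $\|\alpha\|_\infty$, and the squared Frobenius norm of $D$ is at most $4N/T$. Hence $\sum c_{rs}^2\le CN/T$.

*The off-diagonal part.* Two applications of the inequalities of Burkholder and Minkowski give $E\Delta_2(\lambda)^4\le C(N/T)^2$, uniformly in $\lambda$. Since $\Delta_2^2$ has at most $8N$ coefficients,

$$E\|\Delta_2\|_\infty^4\le8N\,E\|\Delta_2\|_4^4\le CN^3/T^2 .$$

By Cauchy–Schwarz, for $\deg Q\le N$,

$$E\|\Delta_2Q\|_2^4\le C(N/T)^2\|Q\|_2^4\le C\big(N/(Tm_N)\big)^2\|Q\|_f^4 .$$

Lemma 5.5 with $q=0$ now gives $\max_p\|\Delta_2A_p\|_2^2=O_P(N/(Tm_N))$.

*The diagonal part.* For $0\le h<2N$, the coefficient of $z^{\pm h}$ in $\Delta_1$ is

$$\frac{v_h}T\sum_rd_{rh}(\varepsilon_r^2-\sigma^2),\qquad d_{rh}=\sum_{t=1}^{T-h}\alpha_{t-r}\alpha_{t+h-r}.$$

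Put $b_h(\theta)=\sum_j\alpha_j\alpha_{j+h}e^{ij\theta}$. For fixed $\theta$, these are the Fourier coefficients of $\lambda\mapsto\alpha(e^{i\lambda})\alpha(e^{i(\theta-\lambda)})$. Thus $\sum_h|b_h(\theta)|^2\le\|\alpha\|_4^4$. Parseval's identity in $r$ gives

$$\sum_{h,r}d_{rh}^2\le\int\min(T,\pi/|\theta|)^2\sum_h|b_h(\theta)|^2\le2T\|\alpha\|_4^4 .$$

Cauchy–Schwarz over $h$ yields $E\|\Delta_1\|_\infty^2\le CN/T$. Since $\|A_p\|_2^2\le\gamma(0)/m_N$, the parts $\Delta_0$ and $\Delta_1$ also satisfy both asserted bounds. ∎

For bounded $f$ under (G1), put

$$w=f+\Delta,\qquad\tau=\|\Delta\|_\infty,\qquad\delta=\tau/m_N .$$

Since $m_N\le\gamma(0)$, both $\delta$ and $\tau$ are $o_P(1)$. Furthermore,

$$(1-\delta)\|Q\|_f^2\le\int w|Q|^2\le(1+\delta)\|Q\|_f^2\qquad\text{for }\deg Q\le N.\tag{5.4}$$

We may work on the event $\delta\le1/2$. There $\hat A$ is the order $P$ minimizer for $w$.

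**Lemma 5.7** *Let $f\in L^2$ and assume (G2). The coefficients $q_j$ of $Q=\hat A-A_P$ satisfy $\sum|q_j|=o_P(1)$, and*

$$\sup_{|z|\le1}|\hat A(z)/A_P(z)-1|=o_P(1).$$

**Proof:** Let $\Gamma=(\gamma(i-j))_{0\le i,j\le N}$. Let $\tilde\Gamma$ have entries $\hat\gamma_T(i-j)$ or $T^{-1}\sum_{t=1}^TX_{t-i}X_{t-j}$, according to the fit. By Lemma 5.2, each entry has variance at most $C/T$. The squared biases sum to at most $CN^3\|f\|_2^2/T^2$. Hence, in operator norm,

$$\|\tilde\Gamma-\Gamma\|=O_P(N/\sqrt T)=o_P(m_N).$$

With probability tending to one, the smallest eigenvalue of $\tilde\Gamma$ thus exceeds $m_N/2$, and the minimizer is unique. For the moment let $\hat A$ denote this minimizer.

Identify polynomials with their coefficient vectors. The normal equations give $Q^\top\tilde\Gamma Q=-Q^\top(\tilde\Gamma-\Gamma)A_P$. Therefore

$$\sum|q_j|\le\sqrt N\|Q\|_2\le2\sqrt{N\gamma(0)}\,m_N^{-3/2}\|\tilde\Gamma-\Gamma\|=o_P(M_N^{-1/2}).$$

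On the circle, $|A_P|\ge\sigma M_N^{-1/2}$. By the maximum principle for $1/A_P$, this also holds in the disc. Both assertions follow, and with probability tending to one the minimizer has no zero in $|z|\le1$. ∎

**Proof of Proposition 3.2:** Write $\|y\|_{(T)}=(T^{-1}\sum_{t=1}^Ty_t^4)^{1/4}$. The empirical law of $\varepsilon_1,\dots,\varepsilon_T$ converges to $F$ in $d_4$ almost surely, and its mean tends to zero. It therefore suffices to show $\|\hat A(B)X-\varepsilon\|_{(T)}=o_P(1)$.

Every square summable filter $\beta$ satisfies

$$E(\beta(B)\varepsilon_t)^4\le3E\varepsilon_1^4\,\|\beta\|_2^4.\tag{5.5}$$

Together with (2.2) and Lemma 5.5, this gives

$$E\max_{q\le p\le N}\|A_p(B)X-\varepsilon\|_{(T)}^4\le C(\sigma_q^2-\sigma^2)^2 .$$

Since $q$ is arbitrary, (A3) implies $\|A_P(B)X-\varepsilon\|_{(T)}=o_P(1)$. It remains to treat $Q=\hat A-A_P$.

Under (G2), Lemma 5.7 and Minkowski's inequality give

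$$\|Q(B)X\|_{(T)}\le\sum|q_j|\,\Big(T^{-1}\sum_{t=1-N}^TX_t^4\Big)^{1/4}=o_P(1).$$

Under (G1), the normal equations for $w$ and $f$ give $\int w|Q|^2=-\int\Delta A_P\bar Q$. By (5.4),

$$\tfrac12\|Q\|_f^2\le\|\Delta A_P\|_2\,m_N^{-1/2}\|Q\|_f .$$

Lemma 5.6 therefore yields $\|Q\|_f^2=O_P(N/(Tm_N^2))$.

Let $\gamma'$ be the empirical autocovariance of all $T+N$ observations. Extending this sample by zeros shows that

$$\sum_{t=1}^T(Q(B)X_t)^2\le(T+N)\sum_{i,j}q_iq_j\gamma'(i-j)=O_P(T)\,\|Q\|_f^2 .$$

The last step is (5.4) for the longer sample, which holds uniformly in $Q$.

Next, each window $\{t-N,\dots,t-1\}$ with $1\le t\le T$ lies in one of $O(T/N)$ blocks of length $2N$. The sum of $X_s^2$ over a block has mean $2N\gamma(0)$ and, by Lemma 5.2, variance $O(N)$. The largest block sum is thus $O_P(N+\sqrt T)$. By Cauchy–Schwarz,

$$\max_{1\le t\le T}(Q(B)X_t)^2\le O_P(N+\sqrt T)\,m_N^{-1}\|Q\|_f^2 .$$

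Multiplying the last two bounds, we obtain

$$\|Q(B)X\|_{(T)}^4=O_P\Big(\frac{N^2(N+\sqrt T)}{T^2m_N^5}\Big)=o_P(1).\qquad∎$$

**Proof of Theorem 3.1:** We have to verify (5.3).

Under (G2), Proposition 3.1 and Lemma 5.4 give $1/A_p\to\alpha$ in $L^4$. Now (5.3) follows from (A3) and Lemma 5.7. This argument uses only $f\in L^2$ and $f_p\to f$ in $L^2$.

Under (G1), put $\hat s=\int w|\hat A|^2$ and $g=\hat s/|\hat A|^2$. By (5.4) and the two minimizing properties,

$$(1-\delta)\sigma_P^2\le(1-\delta)\|\hat A\|_f^2\le\hat s\le(1+\delta)\sigma_P^2 .$$

Hence $\hat s$ and $\|\hat A\|_f^2$ tend to $\sigma^2$ in probability, and $\tau\|\hat A\|_2^2\le\delta\|\hat A\|_f^2=o_P(1)$. By (5.2),

$$\|[w\hat A]_+\|_2\le\|f\|_\infty^{1/2}\big(\|\hat A\|_f^2-\sigma^2\big)^{1/2}+\tau\|\hat A\|_2=o_P(1).$$

On the set $\{w<0\}$ we have $|w|\le\tau$. Consequently,

$$\int_{\{w<0\}}(w-g)^2\frac{2|w|}g\le4\tau\int\frac{\tau^2+g^2}{g}=\frac{4\tau^3\|\hat A\|_2^2}{\hat s}+4\tau\hat\gamma_T(0)=o_P(1).$$

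Apply Lemma 5.1 to each realization of $w$ and $P$. The preceding bounds give

$$\|w-g\|_2^2\le\frac6{\hat s}(\|f\|_\infty+\tau)\|[w\hat A]_+\|_2^2+o_P(1)=o_P(1).$$

Thus $\|g-f\|_2=o_P(1)$, and Lemma 5.4 yields (5.3). ∎

**Proof of Theorem 4.1:** Part (a) was obtained in the preceding proof.

For (b), Lemma 5.4 shows that $f_p\to f$ in measure. Hence $\liminf\|f_p\|_2\ge\|f\|_2$ by Fatou's lemma. Convergence of these norms to $\|f\|_2$ would imply $f_p\to f$ in $L^2$, so $c>\|f\|_2$. Choose $p_n\uparrow\infty$ with $\|f_{p_n}\|_2\to c$.

First fix the order $p$, and let $F_p$ be the law of $A_p(B)X_0$. For either fit, the ergodic theorem gives $\hat A\to A_p$ and $d_4(\hat F_T,F_p)\to0$ almost surely. In particular, $1/\hat A\to1/A_p$ uniformly. By Lemma 5.3, the lag zero marginal of $\mathcal L_T^*$ converges in $d_2$ to $\mathcal N(0,v(p))$, where

$$v(p)=\Big(\frac{E(A_p(B)X_0)^4}{\sigma_p^4}-3\Big)\gamma(0)^2+2\|f_p\|_2^2 .$$

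By (2.2) and (5.5), $d_4(F_p,F)\to0$. Therefore $v(p_n)\to V_{00}+2(c^2-\|f\|_2^2)$.

Choose increasing $T_n\ge e^{p_n}$ such that, for order $p_n$, both fits and all $T\ge T_n$, the above $d_2$-distance exceeds $1/n$ with probability at most $1/n$. Put $P=N=p_n$ and $v_T=v(p_n)$ for $T_n\le T<T_{n+1}$. ∎

**Proof of Corollary 4.1:** Let $p\le q\le2p$. The Gaussian autoregression with density $f_q$ has innovation variance $\sigma_q^2$, and its approximant of order $p$ is $f_p$. Proposition 3.1 gives

$$\|f_q-f_p\|_2^2\le6\|f_q\|_\infty^2\big(1-\sigma_q^2/\sigma_p^2\big)\le Cp^{2a-b}.$$

Summing the square roots over dyadic orders shows that $(f_p)$ is Cauchy in $L^2$. Its limit has the Fourier coefficients of $f$, so Theorem 4.1(a) applies.

If eventually $|\phi_k|\le d'/k$ with $d'<1/4$, then (2.1) permits $a=2d'$ and $b=1$.

For causal, invertible fractional ARIMA processes with $0<d<1/2$, Inoue (2002) proved $|\phi_k|\sim d/k$. Their densities are bounded away from zero. For $d<d'<1/4$ we have $M_N=O(N^{2d'})$ and $3+2d'<7/2$. Hence $N=O(T^{2/7})$ implies (G2). ∎

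**Proof of Theorem 4.2:** The function $\psi(x)=e^x+\log x$ maps $(0,\infty)$ onto $\mathbb R$, and $\psi'\ge1$. Let $\mathcal S$ be the set of even functions $u>0$ for which $e^u$ and $\log u$ are integrable. Give it the metric

$$\rho(u,v)=\|\psi(u)-\psi(v)\|_1 .$$

This space is isometric to the even part of real $L^1$. Hence it is complete, and the continuous positive functions are dense in it. Since $\|u-v\|_1\le\rho(u,v)$, each map $u\mapsto\|u_p\|_2$ is continuous. The sets $\mathcal O_n=\{u:\sup_p\|u_p\|_2>n\}$ are therefore open.

We show that they are dense. Baire's theorem then supplies $f\in\bigcap_n\mathcal O_n$. Since $\log f$ is integrable, the centered Gaussian process with this density is purely nondeterministic and satisfies (A1) and (A2).

*Step 1: a narrow peak.* For $H\ge2$ put $\eta=e^{-H}$ and

$$b(\theta)=\eta^3+H\max(1-|\theta|/\eta,\,0),\qquad|\theta|\le\pi .$$

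Then $\int|\psi(b)|\le CH$ with an absolute constant $C$. The first Fourier coefficients of $b$ satisfy $c_0\ge H\eta/(2\pi)$ and $0<c_0-c_1\le H\eta^3$. The approximant $b_1$ has coefficients $c_0(c_1/c_0)^{|h|}$, so

$$\|b_1\|_2^2=c_0^2\,\frac{c_0^2+c_1^2}{c_0^2-c_1^2}\ge\frac{c_0^3}{2(c_0-c_1)}\ge\frac{H^2}{16\pi^3}.$$

*Step 2: localization.* Fix a continuous positive $u\in\mathcal S$, an integer $n$ and $\epsilon>0$. Let $\chi$ be continuous and even with values in $[0,1]$, equal to one for $|\lambda|\le H^{-3/2}$ and to zero for $|\lambda|\ge2H^{-3/2}$. Put

$$G(\lambda,\theta)=(1-\chi(\lambda))u(\lambda)+\chi(\lambda)b(\theta),$$

and let $G_1(\lambda,\cdot)$ be the approximant of order one of $G(\lambda,\cdot)$. By Step 1 and the monotonicity of $\psi$,

$$\iint|\psi(G)-\psi(u)|=O(H^{-1/2}),\qquad\iint G_1^2\ge\frac{H^{1/2}}{16\pi^4}.$$

Fix $H$ so large that the first integral is less than $\epsilon$ and the second exceeds $n^2$.

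The functions $1/G_1$ and $G-G_1$ are continuous and even in each variable. The first contains only the $\theta$-frequencies $0,\pm1$, and the second contains none of them. Let $q$ and $r$ be their respective two-dimensional Fejér means, of degree $L$ in each variable. These converge uniformly. For large $L$ we thus have $q>0$, $\tilde G:=1/q+r>0$, and

$$\iint|\psi(\tilde G)-\psi(u)|<\epsilon,\qquad\iint q^{-2}>n^2.\tag{5.6}$$

*Step 3: return to one variable.* For an integer $k>2L$, put $v(\lambda)=\tilde G(\lambda,k\lambda)$. The positive trigonometric polynomial $q(\lambda,k\lambda)$ has degree at most $k+L$. All frequencies of $r(\lambda,k\lambda)$ have modulus at least $2k-L>k+L$. By the uniqueness stated in Section 2,

$$v_{k+L}(\lambda)=1/q(\lambda,k\lambda).$$

For every continuous function $\Theta$ on the torus, $\int\Theta(\lambda,k\lambda)\to\iint\Theta$ as $k\to\infty$, as one sees by approximation with trigonometric polynomials. For large $k$, (5.6) therefore gives $\rho(u,v)<\epsilon$ and $v\in\mathcal O_n$. ∎

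**Proof of Theorem 4.3:** Put $r_p=p/(p+1)$ and $\beta_p(z)=1/A_p(r_pz)$. The damped bootstrap has the filter $1/\hat A(r_Pz)$. By Lemmas 5.3 and 5.7 and Proposition 3.2, it suffices to prove $\beta_p\to\alpha$ in $L^4$.

By Lemma 5.4, $1/A_p\to\alpha$ in measure. Also $\|1/A_p\|_2^2=\gamma(0)/\sigma_p^2\to\|\alpha\|_2^2$, so the convergence holds in $L^2$. Let $\Pi_p(\lambda)=(1-r_p^2)/|1-r_pe^{i\lambda}|^2$ be the Poisson kernel. Then $\beta_p=\Pi_p*(1/A_p)$, and hence $\beta_p\to\alpha$ in $L^2$.

For $|\theta|\le1/(p+1)$ we have $\Pi_p(\lambda-\theta)\ge\Pi_p(\lambda)/4$. The kernel $\Phi_{p+1}$ gives this interval mass at least $4/\pi^3$. Thus $\Pi_p\le\pi^3\,\Pi_p*\Phi_{p+1}$. Jensen's inequality and the matching of Fourier coefficients now yield

$$\sigma_p^2|\beta_p|^2\le\Pi_p*f_p\le\pi^3\,\Pi_p*\Phi_{p+1}*f_p=\pi^3\,\Pi_p*\Phi_{p+1}*f .$$

The right-hand side converges in $L^2$. The functions $|\beta_p|^4$ are therefore uniformly integrable, and Vitali's theorem gives $\beta_p\to\alpha$ in $L^4$. ∎
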